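# Penalized maximum likelihood is robust for irregular histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the histogram that maximizes a penalized likelihood over all partitions into intervals with endpoints at the observations. Known risk bounds for criteria of this kind measure the loss by the Hellinger distance but the bias by the Kullback-Leibler information. This defect has been removed by replacing the likelihood with robust tests. We prove that the replacement is unnecessary: for every density on the line, the penalized maximum likelihood estimator satisfies an oracle inequality with Hellinger bias and a remainder of minimax order. This holds for a penalty with leading term $cD\log(n/D)$ for $D$ knots when $c>1/2$, and fails when $c<1/2$. The result covers the Bayesian Blocks histogram and, for $c>1$, partitions built on a fixed grid. A second penalty, which compares the counts of neighbouring bins, keeps the robustness and removes the logarithm from the rates of convergence.

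*AMS subject classifications:* 62G05, 62G07, 62G35.

*Key words and phrases:* Hellinger distance, Histogram, Maximum likelihood, Minimal penalty, Model selection, Robustness.

## 1 Introduction

Let $X_0,\dots,X_n$ be independent real random variables with common distribution $P=s\mu$, where $\mu$ is the Lebesgue measure and $n\ge2$. Each partition $m$ into $D_m+1$ intervals gives a histogram $\hat s_m$ with log-likelihood $L(m)$. A standard way to choose the partition is to minimize

$$\mathrm{crit}(m)=-L(m)+\mathrm{pen}(m). \tag{1.1}$$

We ask whether the resulting estimator $\tilde s$ does as well as the best step function, whatever the density $s$.

Castellan (1999) studied this question after the general work of Barron, Birgé and Massart (1999); see also Massart (2007, Chapter 7). Write $\mathcal S_m$ for the set of densities that are constant on the pieces of $m$. For suitable penalties, she obtained

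$$\mathbb E\left[h^2(s,\tilde s)\right]\le C\inf_m\left\{K(s,\mathcal S_m)+\frac{\mathrm{pen}(m)}n\right\}+\frac{C'}n, \tag{1.2}$$

where $h$ is the Hellinger distance and $K$ the Kullback-Leibler information. Her assumptions include a positive lower bound on $s$ and a minimal length for the bins. The penalties of Birgé and Rozenholc (2006) and of Rozenholc, Mildenberger and Gather (2010) come from this bound. In practice the endpoints are often placed at the observations, as in Kanazawa (1988), or halfway between them, as in the Bayesian Blocks method of Scargle et al. (2013). For a related Bayesian criterion, Simensen, Christensen and Hjort (2025) obtain the minimax rate up to a logarithm when $s$ is positive and Hölderian.

The two sides of (1.2) do not use the same loss, and $K(s,\mathcal S_m)$ may be infinite while $h^2(s,\mathcal S_m)\le1/n$. This reflects a real weakness of maximum likelihood, which a few outlying observations can ruin (Birgé 2006). Bounds with a Hellinger bias have therefore been sought through robust tests: see Birgé (2006), Baraud and Birgé (2009) and Baraud, Birgé and Sart (2017). Baraud and Birgé (2018) obtain in this way the optimal remainder for step densities. They also show that maximum likelihood is robust on convex models, but step densities with a given number of free endpoints do not form a convex model. Computable procedures that replace the likelihood are given by Sart (2021) and by Compton and Li (2026).

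In this paper we show that, on irregular partitions, criterion (1.1) is itself robust. Let $\mathcal S_k$ be the set of all step densities with $k$ pieces. Take $\mathrm{pen}(m)=cD_m\log(n/D_m)+\kappa D_m$, with $c>1/2$ and $\kappa$ large enough. We prove that, for every density $s$ on $\mathbb R$,

$$\mathbb E\left[h^2(s,\tilde s)\right]\le C(c,\kappa)\inf_{1\le k\le n}\left\{h^2(s,\mathcal S_k)+\frac kn\log\frac{en}k\right\}. \tag{1.3}$$

To our knowledge, no such bound was available for this estimator. The constant $1/2$ is sharp: below it, $\tilde s$ is inconsistent at the uniform density. We also prove that $K$ can be replaced by $h^2$ in (1.2) for Castellan's irregular partitions, with no assumption on $s$ or on the mesh of the grid. Finally, we introduce a penalty for which the remainder in (1.3) becomes a smaller quantity, often of order $k/n$.

The reason for the robustness is the following. Outliers can increase the likelihood by an arbitrary amount, so they create bins whatever the penalty. In change-point detection this is regarded as a failure (Fearnhead and Rigaill 2019). However, the endpoints of these bins are tied to the outliers and are not free to fit the noise in the rest of the sample. Each of them therefore adds only $O(1/n)$ to the risk. We compare the selected partition with a competitor that keeps these bins, so that the unbounded part of the likelihood cancels. As in Baraud and Birgé (2009), the comparison goes through the common refinement of two partitions.

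Section 2 sets up the framework and Section 3 states the results. Section 4 establishes the exponential bounds, and Section 5 contains the proofs of the theorems.

## 2 The statistical framework

### 2.1 Histograms

A *block* is a nonempty finite set of consecutive integers. For numbers $z_i$ and sets $A_i$, we write $z_J=\sum_{i\in J}z_i$ and $A_J=\bigcup_{i\in J}A_i$. Let $X_{(0)}<\dots<X_{(n)}$ be the order statistics. We consider three systems of elementary cells.

**(O)** *Order statistics.* The cells are $A_i=(X_{(i-1)},X_{(i)}]$, $1\le i\le n$, and the observations counted are $X_{(1)},\dots,X_{(n)}$. We also put $A_0=(-\infty,X_{(0)}]$ and $A_{n+1}=(X_{(n)},\infty)$.

**(M)** *Midpoints.* The cells $B_0,\dots,B_n$ are obtained by cutting $[X_{(0)},X_{(n)}]$ at the midpoints of $A_1,\dots,A_n$. All the observations are counted.

**(G)** *Fixed grid.* Here $\mu$ is any measure on a space $\mathbb X$, the cells $A_1,\dots,A_N$ form a fixed partition of $\mathbb X$ with $0<\mu(A_i)<\infty$, and the sample is $X_1,\dots,X_n$.

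From now on, a *partition* $m$ is a partition of the indices of the cells into blocks. An integer $\tau$ is a *knot* of $m$ if $\tau$ and $\tau+1$ lie in different blocks, and $D_m=|m|-1$ is the number of knots. We write $m\preceq m'$ if every knot of $m$ is a knot of $m'$. The partition $m\vee m'$ has the knots of both.

The union of the cells of a block is a *bin*. On each bin, $\hat s_m$ equals the proportion of counted observations in the bin divided by its measure. It vanishes outside the bins. Let $n'\in\{n,n+1\}$ be the number of counted observations. With sums running over these observations,

$$L(m)=\sum\log\hat s_m(X_i)=n'+\max_f\left\{\sum\log f(X_i)-n'\int f\,d\mu\right\}, \tag{2.1}$$

where the maximum is over the nonnegative functions that are constant on each bin.

A *step function with $k$ pieces* is a nonnegative function that is constant on each of the intervals $(x_{j-1},x_j]$ and zero elsewhere, for some real *breakpoints* $x_0<\dots<x_k$.

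### 2.2 The loss functions

For nonnegative integrable $f$ and $g$, put

$$H(f,g)=2nh^2(f,g)=n\int\left(\sqrt f-\sqrt g\right)^2d\mu .$$

Since $K\ge2h^2$, we have, whenever $m\preceq m'$,

$$L(m')-L(m)=n'K(\hat s_{m'},\hat s_m)\ge H(\hat s_{m'},\hat s_m). \tag{2.2}$$

For $a,b\ge0$ we use

$$d(a,b)=a\log\frac ab-a+b=\sup_{v>0}\{a\log v-(v-1)b\}\ \ge\ \left(\sqrt a-\sqrt b\right)^2. \tag{2.3}$$

Both $d(a,b)$ and $(\sqrt a-\sqrt b)^2$ are convex and homogeneous in $(a,b)$, hence subadditive. We use this without further mention. The letter $C$ denotes constants that may change from line to line and never depend on $n$, $N$ or $s$.

**Lemma 2.1.** *Let $\beta\in(0,1)$, $a,b,u\ge0$ and $T>0$. If $b+u\le75T$, then*

$$d(a+u,T)\le\beta^{-1}d(a,b)+C(\beta)\left(\sqrt{b+u}-\sqrt T\right)^2 .$$

*Proof.* For $v>0$ we have $\beta a\log v\le d(a,b)+b(v^\beta-1)$ and $\beta u\log v\le u(v^\beta-1)$. With $x=(b+u)/T$, (2.3) then gives

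$$d(a+u,T)-\frac{d(a,b)}\beta\le T\sup_{v>0}\left\{x\frac{v^\beta-1}\beta-(v-1)\right\}=T\left\{\frac{1-\beta}\beta x^{1/(1-\beta)}-\frac x\beta+1\right\}.$$

The last function of $x$ is continuous on $[0,75]$ and has a double zero at $1$. It is therefore at most $C(\beta)(\sqrt x-1)^2$. □

Given a density $t$, the *outliers* are the observations that fall in $R=\{s>4t\}$. On $R$ we have $\sqrt t\le\sqrt s/2\le\sqrt s-\sqrt t$, so that

$$nP(R)\le4H(s,t),\qquad H(s\mathbf 1_{R^c},t)\le H(s,t). \tag{2.4}$$

### 2.3 Maximum likelihood with a given number of knots

Without model selection, the estimator is not robust. In case (O), let $t$ equal $3/2$ on $(0,1/2]$ and $1/2$ on $(1/2,1]$, and let

$$s=(1-1/n)\,t+(n\varepsilon)^{-1}\mathbf 1_{(-\varepsilon,0]} .$$

Then $h^2(s,\mathcal S_2)\le1/n$. With a probability bounded away from zero, exactly two observations are negative. On this event, as $\varepsilon\to0$, the likelihood of the partition with the single knot $1$ tends to infinity. That of every other partition with at most one knot stays bounded. The maximizer over $\{D_m\le1\}$ thus spends its knot on the outliers and misses the jump of $t$. For small $\varepsilon$, its risk exceeds a positive absolute constant.

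## 3 Model selection

**Definition 3.1.** *The penalized maximum likelihood estimator is $\tilde s=\hat s_{\hat m}$, where $\hat m$ minimizes (1.1) over all partitions, ties being broken by a fixed rule.*

### 3.1 Penalties that depend on the number of knots

Put $N=n$ in cases (O) and (M), and consider the following condition.

$(\mathbf P_{c,\kappa})$: *$\mathrm{pen}(m)=\Pi(D_m)$, where $\Pi(D)=\lambda_1+\dots+\lambda_D$, the sequence $(\lambda_D)$ is nonincreasing, and $\lambda_D\ge c\log(N/D)+\kappa$ for $1\le D\le N$.*

#### 3.1.1 The main theorems

**Theorem 3.2.** *For every $c>1/2$ there exist $\kappa(c)$ and $C(c)$ with the following property. In case (O) or (M), assume $(\mathbf P_{c,\kappa})$ with $\kappa\ge\kappa(c)$. Then, for every density $s$ on $\mathbb R$,*

$$\mathbb E\left[h^2(s,\tilde s)\right]\le C(c)\inf_{1\le k\le n}\left\{h^2(s,\mathcal S_k)+\frac{\Pi(k)}n\right\}.$$

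**Theorem 3.3.** *For every $c>1$ there exist $\kappa(c)$ and $C(c)$ with the following property. In case (G), assume $(\mathbf P_{c,\kappa})$ with $\kappa\ge\kappa(c)$. Then, for every grid and every density $s$,*

$$\mathbb E\left[h^2(s,\tilde s)\right]\le C(c)\inf_m\left\{h^2(s,\mathcal S_m)+\frac{\mathrm{pen}(m)+1}n\right\}.$$

#### 3.1.2 Choice of the penalty

The penalty $\Pi(D)=cD\log(n/D)+(\kappa+c)D$ satisfies $(\mathbf P_{c,\kappa})$, and Theorem 3.2 gives (1.3). The remainder has the order of the minimax risk over $\mathcal S_k$ for $10\le k\le n/5$ (Birgé and Massart 1998, Proposition 2). Dynamic programming computes this estimator exactly in $O(n^3)$ operations.

The linear penalty $\Pi(D)=cD\log n$ needs only $O(n^2)$ operations and no second constant. Indeed, for $1/2<c'<c$ it satisfies $(\mathbf P_{c',\kappa(c')})$ when $n$ is large, and for bounded $n$ the risk bound is trivial. Hence, for every $c>1/2$,

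$$\mathbb E\left[h^2(s,\tilde s)\right]\le C(c)\inf_{k\ge1}\left\{h^2(s,\mathcal S_k)+\frac{k\log n}n\right\}.$$

In case (M), this estimator is the Bayesian Blocks histogram for event data.

In case (G), Castellan's penalty with constant weights is linear, with a slope larger than $6\log n$. Theorem 3.3 therefore applies to her estimator.

### 3.2 Lower bound for the penalty function

Minimal penalties were identified by Castellan (1999) for regular histograms and by Birgé and Massart (2007) for Gaussian models. Here the threshold has a simple source. A uniform sample has about $D$ spacings longer than $n^{-1}\log(n/D)$, and two knots suffice to isolate each of them.

**Theorem 3.4.** *For every $c\in(0,1/2)$ there exists $\delta>0$ with the following property. In case (O) or (M), let $\mathrm{pen}(m)=\Pi(D_m)$, where $\Pi(0)=0$ and the increments of $\Pi$ are nonnegative and nonincreasing. Assume that $\Pi(D)\le cD\log(n/D)$ for some $1\le D\le\delta n$. Then, for $s=\mathbf 1_{[0,1]}$,*

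$$\mathbb E\left[h^2(s,\tilde s)\right]\ge\delta\,\frac Dn\log\frac nD .$$

Let $c<1/2$, and apply the theorem with a constant $c'\in(c,1/2)$. For $\Pi(D)=cD\log(n/D)+\kappa D$, with any fixed $\kappa\ge c$, we may take $D$ proportional to $n$, so the risk does not tend to zero. For $\Pi(D)=cD\log n$, the risk eventually exceeds $n^{-\gamma}$ for every $\gamma>2c$. In comparison, Theorem 3.2 gives $O(n^{-1}\log n)$ for both penalties when $c>1/2$.

Scargle et al. (2013) calibrated their linear penalty by simulations on uniform data and found a slope of $0.478\log n$ plus a constant. This is close to the critical value. We do not treat the case $c=1/2$, nor the range $c\le1$ for fixed grids.

### 3.3 A penalty that compares neighbouring bins

The noise can only be fitted efficiently by bins that are much smaller than their neighbours. This suggests penalizing such imbalance directly. In case (O), let $k_1,\dots,k_r$ be the sizes of the successive blocks of $m$, put $k_0=k_{r+1}=1$, and define

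$$\Phi(m)=\sum_{j=0}^r\phi\left(\log\frac{k_{j+1}}{k_j}\right),\qquad\phi(x)=|x|+4\log(1+|x|). \tag{3.1}$$

The function $\phi$ is subadditive and $\phi(x)\le5|x|$. Other penalties that depend on the sizes of the segments are used for change-point problems by Zhang and Siegmund (2007) and Verzelen et al. (2023).

Let $t$ be a step density with breakpoints $x_0<\dots<x_k$ and heights $t_1,\dots,t_k$. Let $n_j=nt_j(x_j-x_{j-1})$ be its expected counts, and put $t_0=t_{k+1}=n_0=n_{k+1}=0$. For $0\le j\le k$, set

$$w_j=\min\left\{n_j,\,n_{j+1},\,\delta_j^{-2}\right\}\quad\text{if }t_jt_{j+1}>0\text{ and }\delta_j=\left|\log\frac{t_{j+1}}{t_j}\right|\le1,$$

and $w_j=0$ otherwise. Roughly speaking, $x_j$ can be moved past $w_j$ observations at a negligible cost. Define

$$\Delta_n(t)=\sum_{j=0}^k\left(1+\log\frac{1+n_j+n_{j+1}}{1+w_j}\right).$$

**Theorem 3.5.** *For every $c>1/2$ there exists $\kappa(c)$ with the following property. In case (O), let $\mathrm{pen}(m)=c\,\Phi(m)+\kappa D_m$ with $\kappa\ge\kappa(c)$. Then, for every density $s$ on $\mathbb R$,*

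$$\mathbb E\left[h^2(s,\tilde s)\right]\le C(c,\kappa)\inf_t\left\{h^2(s,t)+\frac{\Delta_n(t)}n\right\},$$

*where the infimum is over all step densities.*

By Jensen's inequality, $\Delta_n(t)\le Ck\log(en/k)$ for $t\in\mathcal S_k$ and $k\le n$. This estimator therefore also satisfies (1.3). Dynamic programming on pairs of consecutive knots computes it in $O(n^3)$ operations.

The usual summability condition on weights is far from satisfied here. For $D$ much smaller than $n$, there are at least $(n/CD)^D$ partitions with $D$ knots and blocks of comparable sizes, and each has a penalty of order $D+\log n$ only.

### 3.4 Adaptive properties in the minimax sense

**Corollary 3.6.** *Let $\alpha\in(0,1]$. Let $f$ be a density that vanishes outside an interval of length $l$ and satisfies*

$$\sum_j\left|\sqrt f(y_j)-\sqrt f(y_{j-1})\right|^{1/\alpha}\le V^{1/\alpha}$$

*for all finite increasing sequences $(y_j)$ in $\mathbb R$. Then, for every density $s$, the estimator of Theorem 3.5 satisfies*

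$$\mathbb E\left[h^2(s,\tilde s)\right]\le C(c,\kappa)\left\{h^2(s,f)+(lV^2)^{1/(2\alpha+1)}\,n^{-2\alpha/(2\alpha+1)}\right\}.$$

This is the minimax rate already on the smaller class of positive $\alpha$-Hölderian densities on an interval. For positive densities of bounded $\alpha$-variation, Castellan (1999, Section 3.3) obtains $(\log n/n)^{2\alpha/(2\alpha+1)}$. Rates without a logarithm were known for procedures based on tests and dyadic trees on a given interval (Baraud and Birgé 2009). Here they are reached by maximum likelihood, with no knowledge of the support.

## 4 Exponential bounds

### 4.1 A bound that is uniform over all partitions

Given positive numbers $E_1,\dots,E_n$ and a partition $p$ of $\{1,\dots,n\}$, put

$$Z(p)=\sum_{J\in p}d(|J|,E_J),\qquad\Psi(p)=\Phi(p)-2\phi(\log n).$$

For a partition of another block $S$, we define $\Psi$ in the same way, with $|S|$ in place of $n$.

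**Proposition 4.1.** *Let $n\ge1$ and let $E_1,\dots,E_n$ be independent standard exponential variables. For every $\beta\in(0,1)$ there is a constant $C(\beta)$ such that*

$$\mathbb E\exp\left(\max_p\left\{\beta Z(p)-\tfrac12\Psi(p)-C(\beta)|p|\right\}\right)\le1 .$$

*Proof.* We round each knot with a precision proportional to the size of the smaller adjacent block. For a single interval, this device is familiar from scan statistics (Arias-Castro, Donoho and Huo 2005).

Put $\alpha=\sqrt\beta$. A nonnegative variable $\zeta$ such that $\mathbb P(\zeta\ge x)\le2e^{-x}$ for all $x\ge0$ satisfies

$$\mathbb E\,e^{\alpha\zeta}\le2/(1-\alpha). \tag{4.1}$$

By the Cramér-Chernoff bound, $d(|J|,E_J)$ is such a variable. For a block $I$ with $w$ elements, let $U_I$ be the maximum of $|E_Q-|Q||$ over the initial segments $Q$ of $I$. Then $d(w,w+U_I)$ is also such a variable. This follows from Doob's maximal inequality and the bound $\mathbb Ee^{\pm z(E_1-1)}\le e^{-z}/(1-z)$ for $0\le z<1$.

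*Step 1: types.* Let $B\ge2$ be an integer, to be chosen as a function of $\beta$, and put $\eta=2^{2-B}$. Let $p$ have blocks of sizes $k_1,\dots,k_r$ and knots $\tau_j=k_1+\dots+k_j$. Put $a_j=\lfloor\log_2k_j\rfloor$ and, for $1\le j<r$,

$$g_j=2^{(a_j\wedge a_{j+1}-B)_+},\qquad\sigma_j=g_j\lfloor\tau_j/g_j\rfloor .$$

Set also $\sigma_0=0$, $\sigma_r=n$ and $g_0=g_r=1$. The *type* of $p$ is $(r,(a_j),(\sigma_j))$.

The type determines the *windows* $\{\sigma_j+1,\dots,\sigma_j+g_j-1\}$, which may be empty, and the *cores* $\{\sigma_{j-1}+g_{j-1},\dots,\sigma_j\}$. Since $g_j-1\le2^{-B}(k_j\wedge k_{j+1})$, the $j$-th core has at least $k_j/2$ elements. The windows and cores are disjoint, and a window next to a core $J^\circ$ has at most $\eta|J^\circ|/2$ elements. Each knot cuts its window into two *fringes*. Each block of $p$ consists of a core and at most two fringes.

*Step 2: the maximum within a type.* Let

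$$\psi(v)=\alpha^{-1}\log(1-\alpha+\alpha v)-\log v .$$

This function is positive for $v\ne1$ and has $\psi(1)=\psi'(1)=0<\psi''(1)$. It tends to infinity at $0$ and is equivalent to $(\alpha^{-1}-1)\log v$ at infinity. Hence, for some $c_0=c_0(\beta)>0$, we have $\psi(v)\ge c_0(v-1)^2$ when $v\le2$ and $\psi(v)\ge c_0\log v$ when $v\ge2$.

Using (2.3) at the point $1-\alpha+\alpha v$, we get $k\log v-(v-1)x+k\psi(v)\le d(k,x)/\alpha$. For a block $J$ with core $J^\circ$, it follows that

$$d(|J|,E_J)\le\frac{d(|J^\circ|,E_{J^\circ})}\alpha+\sum_QF(Q),\qquad F(Q)=\sup_{v>0}\left\{|Q|\log v-(v-1)E_Q-\frac{w\psi(v)}\eta\right\}.$$

Here $Q$ runs over the fringes of $J$, and $w$ is the size of the window that contains $Q$.

Suppose that $\eta\le c_0$. The expression in braces is then nonpositive for $v\ge2$. For $v\le2$ it is at most $(v-1)(|Q|-E_Q)-c_0w(v-1)^2/\eta$. Therefore

$$F(Q)\le\min\left\{\frac{\eta\,(E_Q-|Q|)^2}{4c_0w},\ E_Q+|Q|\right\}.$$

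Let $Q$ and $Q'$ be the fringes of a nonempty window $I$, and put $y=U_I/w$. Then

$$F(Q)+F(Q')\le w\min\left\{2\eta y^2/c_0,\ 2+y\right\}.$$

There is a $y_0(\beta)$ such that $2+y\le\alpha^{-1}(y-\log(1+y))$ for $y\ge y_0$. On $[0,y_0]$, the function $y-\log(1+y)$ is at least a positive multiple of $y^2$. We can thus fix $B$ so that $F(Q)+F(Q')\le\alpha^{-1}d(w,w+U_I)$ in all cases.

For all partitions of a given type, $\alpha Z(p)$ is now bounded by one and the same sum of at most $2r$ independent variables that satisfy (4.1). Hence

$$\mathbb E\exp\left(\beta\max_{p\text{ of this type}}Z(p)\right)\le\left(\frac2{1-\alpha}\right)^{2r}. \tag{4.2}$$

*Step 3: counting the types.* Fix $r$ and $(a_j)$. Put $a_0=a_{r+1}=0$ and $z_j=a_{j+1}-a_j$. Let $j^*\ge1$ be the first index at which $a_j$ takes its largest value $a^*$.

Given $\sigma_{j-1}$, the knot $\tau_j$ lies in an interval of length $3\cdot2^{a_j}$. So $\sigma_j$ has at most $5\cdot2^{a_j}/g_j\le5\cdot2^{B}2^{(-z_j)_+}$ possible values. In the same way, given $\sigma_{j+1}$, it has at most $5\cdot2^B2^{(z_j)_+}$ possible values. We count from the left for $j<j^*$ and from the right for $j\ge j^*$. Since

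$$\sum_{1\le j<j^*}(-z_j)_++\sum_{j^*\le j<r}(z_j)_+=\frac12\sum_{j=0}^r|z_j|-a^*,$$

there are at most $C^r2^{-a^*}\prod_{j=0}^r2^{|z_j|/2}$ types with the given $r$ and $(a_j)$.

Let $\omega(z)=(1+|z|)^{-2}$. We have $2^{a^*}\le n<2r\,2^{a^*}$ and $|\log_2(k_{j+1}/k_j)-z_j|\le1$. By (3.1),

$$e^{-\Psi(p)/2}=n(1+\log n)^4e^{-\Phi(p)/2}\le C^r\,2^{a^*}\omega(a^*)^{-2}\prod_{j=0}^r2^{-|z_j|/2}\omega(z_j).$$

The convolution on $\mathbb Z$ satisfies $\omega*\omega\le C\omega$, because one of $|z|$ and $|a-z|$ is at least $|a|/2$. For given $j^*$ and $a^*$, the sum of $\prod_j\omega(z_j)$ over the sequences $(a_j)$ is therefore at most $C^r\omega(a^*)^2$. There are at most $r(2+\log_2r)$ pairs $(j^*,a^*)$. Consequently,

$$\sum_{\text{types with }r\text{ blocks}}\ \max_{p\text{ of this type}}e^{-\Psi(p)/2}\le C^r .$$

We combine this with (4.2), take $C(\beta)$ large enough, and sum over $r\ge1$. □

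### 4.2 Conditioning on the outliers

We are in case (O). Given a density $t$, put $T_i=n\int_{A_i}t\,d\mu$ for $0\le i\le n+1$. If $b\preceq\pi$ and $S\in b$, we write $\pi|_S$ for the partition of $S$ induced by $\pi$.

**Proposition 4.2.** *Let $\beta\in(0,1)$ and assume that $h^2(s,t)\le1/16$. On an enlarged probability space there exist positive variables $E_0,\dots,E_{n+1}$, a random set $W\subset\{0,\dots,n+1\}$ and a variable $\Xi\ge1$ such that*

$$\mathbb E[\Xi]\le C(\beta)\left(H(s,t)+1\right)$$

*and, almost surely, the following properties hold.*

*(i) $\sum_{i=0}^{n+1}(\sqrt{T_i}-\sqrt{E_i})^2+E_0+E_{n+1}+|W|\le\Xi$.*

*(ii) Call a block $J$ **bad** if $T_J<E_J/16$. Every bad block is contained in $W$.*

*(iii) If every knot of $b$ is within distance $2$ of $W$, and $b\preceq\pi$, then*

$$\beta Z(\pi)\le\frac12\sum_{S\in b}\Psi(\pi|_S)+C(\beta)D_\pi+\Xi .$$

The point of (iii) is that the knots of $b$ carry no logarithmic cost.

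*Proof.* Let $M$ be the number of outliers. By (2.4), $P(R)\le1/2$ and $\mathbb E[M]\le8H(s,t)$. Put $P_0=P(\cdot\mid R^c)$, $\nu=nP(\cdot\cap R^c)$ and $\nu_i=\nu(A_i)$. Then $\nu_i\le4T_i$ and, by (2.4),

$$\sum_i\left(\sqrt{T_i}-\sqrt{\nu_i}\right)^2\le H(s,t). \tag{4.3}$$

*The variables $E_i$.* Given the labels and values of the outliers, the other observations are independent with distribution $P_0$. The outliers cut the line into $M+1$ intervals $G$, closed on the right. If $G$ contains $N_G$ other observations, it is the union of the $A_i$ over a block $J_G$ with $N_G+1$ elements. Let $\mathcal F$ be generated by the outliers and the numbers $N_G$.

Given $\mathcal F$, the vectors $(\nu_i/\nu(G))_{i\in J_G}$ are independent and uniformly distributed on their simplices. If $\nu(G)=0$, then $N_G=0$ and we take this vector to be $(1)$. Multiply each vector by a variable $\Gamma_G$ which, given $\mathcal F$, is independent of everything else and has the Gamma distribution with parameter $N_G+1$. The resulting coordinates $E_i$ are, given $\mathcal F$, independent standard exponential variables. The ratio $\nu_i/E_i$ is constant on each $J_G$, and so

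$$\xi_0:=\sum_i\left(\sqrt{\nu_i}-\sqrt{E_i}\right)^2=\sum_G\left(\sqrt{\nu(G)}-\sqrt{\Gamma_G}\right)^2 .$$

Given the outliers alone, $\Gamma_G$ has mean $e_G=1+(n+1-M)P_0(G)$ and variance at most $2e_G$. The conditional mean of $(\sqrt{\Gamma_G}-\sqrt{e_G})^2$ is thus at most $2$. Moreover,

$$\sum_G\left(\sqrt{\nu(G)}-\sqrt{e_G}\right)^2\le\sum_G|\nu(G)-e_G|\le nP(R)+2(M+1).$$

It follows that $\mathbb E[\xi_0]\le C(H(s,t)+1)$.

*The set $W$.* Let $W$ be the union of the blocks $J$ with $\nu_J<E_J/4$. Property (ii) follows from $\nu_J\le4T_J$. Each of these blocks satisfies $E_J\le4\sum_{i\in J}(\sqrt{\nu_i}-\sqrt{E_i})^2$. In a minimal subfamily that covers $W$, every integer belongs to at most two blocks. Hence $E_W\le8\xi_0$.

Call the first element of each $J_G$ an *anchor*. A subset of $\{0,\dots,n+1\}$ is *anchored* if each of its maximal blocks contains an anchor. This notion is $\mathcal F$-measurable. The set $W$ is anchored. Indeed, each of its maximal blocks contains an index $i$ with $\nu_i<E_i/4$, and then contains the whole block $J_G$ of this index. Assigning each maximal block to its first anchor, we obtain

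$$\sum_{w\text{ anchored}}4^{-|w|}\le\Big(1+\sum_{l\ge1}l\,4^{-l}\Big)^{M+1}\le e^{M+1}. \tag{4.4}$$

Now put

$$\xi_1=\max_w\{|w|-10E_w\},\qquad\xi_2=\max_{w,b,\pi}\Big\{\beta Z(\pi)-\frac12\sum_{S\in b}\Psi(\pi|_S)-C(\beta)|\pi|-5|w|\Big\}.$$

Here $w$ is anchored, the knots of $b$ are within distance $2$ of $w$, $b\preceq\pi$, and $C(\beta)$ is the constant of Proposition 4.1.

Given $\mathcal F$, the mean of $e^{|w|-10E_w}$ is $(e/11)^{|w|}\le4^{-|w|}$. For each $w$ there are at most $32^{|w|}$ partitions $b$, and $32e^{-5}\le1/4$. For each $b$, Proposition 4.1 applies independently to its blocks. By (4.4), $\mathbb E[e^{\xi_j}\mid\mathcal F]\le e^{M+1}$ for $j=1,2$. Jensen's inequality gives $\mathbb E[(\xi_j)_+]\le\mathbb E[M]+2$.

Finally, $|W|\le\xi_1+80\xi_0$. In view of (4.3), properties (i) and (iii) hold when $\Xi$ is a large enough multiple of $1+H(s,t)+\xi_0+\xi_1+(\xi_2)_++E_0+E_{n+1}$. □

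## 5 Proofs of the theorems

In each upper bound we fix a step density $t$. We may assume that $h^2(s,t)\le1/16$, since otherwise the bound follows from $h^2\le1$. We also take $\kappa\ge1$. The number $\beta$ will depend on $c$ only.

Each proof builds a partition $m$ from $t$, its refinement $\pi=m\vee\hat m$, and a competitor $m^*$ with $m\preceq m^*\preceq\pi$. By (2.2) and the inequality $\mathrm{crit}(\hat m)\le\mathrm{crit}(m^*)$,

$$H(\hat s_\pi,\tilde s)+\mathrm{pen}(\hat m)-\mathrm{pen}(m^*)\le L(\pi)-L(m^*). \tag{5.1}$$

We then conclude by taking expectations in

$$H(s,\tilde s)\le3\left[H(s,t)+H(t,\hat s_\pi)+H(\hat s_\pi,\tilde s)\right]. \tag{5.2}$$

### 5.1 Two comparison lemmas

The first lemma concerns case (O) and uses the objects of Proposition 4.2. Let $t'\ge t/3$ be a step function with $k$ pieces, which may depend on the data. Define the following partitions.

- The knots of $m$ are the $\tau$ such that $(X_{(\tau-1)},X_{(\tau+1)})$ contains a breakpoint of $t'$.
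- The knots of $b$ are the ends of the bad blocks of $\pi=m\vee\hat m$.
- The competitor is $m^*=m\vee b$.

Then $D_m\le2(k+1)$ and $D_b\le2\Xi$, and Proposition 4.2(iii) applies to $b$ and $\pi$.

**Lemma 5.1.** *With this notation,*

$$L(\pi)-L(m^*)\le\beta^{-1}Z(\pi)+C\left[\Xi+H(t,t')\right], \tag{5.3}$$

$$H(t,\hat s_\pi)\le C\left[Z(\pi)+\Xi+H(t,t')+k\right]. \tag{5.4}$$

*Proof.* Put $T'_i=n\int_{A_i}t'\,d\mu$. By Proposition 4.2(i),

$$\sum_i\left(\sqrt{T_i'}-\sqrt{E_i}\right)^2\le2\Xi+2H(t,t'). \tag{5.5}$$

The function $t'$ is constant on $A_J$ for every $J\in m$, except for at most $k+1$ singletons.

A bad block of $\pi$ is also a block of $m^*$, so it cancels in $L(\pi)-L(m^*)$. Every other block $S$ of $m^*$ is a union of blocks $J$ of $\pi$ with $E_J\le48T'_J$. The mean value $\theta>0$ of $t'$ is the same on all these $A_J$. For each of them, and for $J=S$,

$$|J|\log\frac{|J|}{n\mu(A_J)}=d(|J|,T'_J)+\left(|J|-T'_J+|J|\log\theta\right).$$

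The last term is additive in $J$, and $d(|S|,T'_S)\ge0$. Therefore

$$L(\pi)-L(m^*)\le\sum_{J\in\pi\text{ not bad}}d(|J|,T'_J). \tag{5.6}$$

Lemma 2.1 with $a=|J|$, $b=E_J$ and $u=0$, together with (5.5), gives (5.3).

We next bound $H(t',\hat s_\pi)$. If $t'$ is constant on $A_J$, the block $J\in\pi$ contributes

$$\left(\sqrt{T'_J}-\sqrt{|J|}\right)^2\le2\left(\sqrt{T'_J}-\sqrt{E_J}\right)^2+2d(|J|,E_J).$$

An exceptional singleton $\{i\}$ contributes at most $T_i'+1\le2(\sqrt{T_i'}-1)^2+3$, to which the same inequality applies. The sets $A_i$ with $i\in\{0,n+1\}$ contribute $T_i'\le2(\sqrt{T_i'}-\sqrt{E_i})^2+2E_i$. Summing and using (5.5), we obtain (5.4). □

The second lemma is deterministic and holds in all three cases. We use the convention $q\log(N/q)=0$ for $q=0$.

**Lemma 5.2.** *Assume $(\mathbf P_{c,\kappa})$. Let $m\preceq m^*\preceq\pi=m\vee\hat m$ and $q=D_\pi-D_{m^*}$. Suppose that, for some $Z,\Theta,C_0\ge0$ and $0<\gamma<c\beta$,*

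$$D_{m^*}+\Pi(D_m)\le\Theta,\qquad L(\pi)-L(m^*)\le\frac Z\beta+\Theta,\qquad Z\le\gamma q\log\frac Nq+C_0q+\Theta .$$

*If $\kappa\ge cC_0/\gamma$, then $H(\hat s_\pi,\tilde s)+Z\le C(c,\beta,\gamma)\,\Theta$.*

*Proof.* The $q$ knots of $\pi$ that are not in $m^*$ belong to $\hat m$. Hence $q\le D_{\hat m}\le q+D_{m^*}$ and $D_{m^*}\le(D_{\hat m}-q)+D_m$. Since the increments of $\Pi$ are positive and nonincreasing,

$$\mathrm{pen}(\hat m)-\mathrm{pen}(m^*)\ge\Pi(D_{\hat m})-\Pi(D_{\hat m}-q)-\Pi(D_m).$$

For $q\ge1$, we have $\Pi(D_{\hat m})-\Pi(D_{\hat m}-q)\ge q\lambda_{D_{\hat m}}$ and $q\log(D_{\hat m}/q)\le D_{\hat m}-q\le D_{m^*}$. Thus, in all cases,

$$\mathrm{pen}(\hat m)-\mathrm{pen}(m^*)\ge cq\log\frac Nq+\kappa q-(c+1)\Theta\ge\frac c\gamma(Z-\Theta)-(c+1)\Theta .$$

We insert this in (5.1) and use $c/\gamma>1/\beta$. □

### 5.2 Proof of Theorem 3.2

Let $t\in\mathcal S_k$ with $k\le n$. Choose $\beta$ with $2c\beta^3>1$, and put $\gamma=1/(2\beta^2)<c\beta$.

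*Case (O).* Use Lemma 5.1 with $t'=t$. For a knot $\tau$ of $\pi$, let $y_\tau$ be the absolute logarithm of the ratio of the sizes of the two adjacent blocks. The first and last terms of $\Phi(\pi|_S)$ are each at most $\phi(\log|S|)$. So $\sum_S\Psi(\pi|_S)$ is at most the sum of $\phi(y_\tau)$ over the knots of $\pi$ that are not in $b$.

Now $\phi(y)\le y/\beta+C$ for $y\ge0$, and $\sum_\tau e^{y_\tau}\le2n$. By Jensen's inequality, any $j$ knots contribute at most $\beta^{-1}j\log(n/j)+Cj$. We apply this to the $q$ knots of $\pi$ outside $m^*$, and separately to the remaining $j\le D_m$ knots. For the latter we use

$$j\log(n/j)+j\le2\Pi(j)\le2\Pi(D_m)\le C\,\Pi(k),$$

which holds because $D_m\le Ck$ and $\Pi$ is concave. Proposition 4.2(iii) then gives

$$Z(\pi)\le\gamma q\log\frac nq+C_0q+C\left[\Pi(k)+\Xi\right], \tag{5.7}$$

where $C_0$ and $C$ depend on $c$ only.

By (5.3) and (5.7), Lemma 5.2 applies with $\Theta=C[\Pi(k)+\Xi]$ as soon as $\kappa\ge cC_0/\gamma$. With (5.4) and (5.2), we obtain

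$$H(s,\tilde s)\le C\left[H(s,t)+\Pi(k)+\Xi\right].$$

Taking expectations proves the theorem in this case.

*Case (M).* We keep the variables $T_i$, $E_i$, $W$ and $\Xi$. Call an index $i$ exceptional if $i\in\{0,n\}$ or if $(X_{(i-1)},X_{(i+1)})$ contains a breakpoint of $t$. Let $m$ be the coarsest partition of $\{0,\dots,n\}$ in which the exceptional indices are singletons. Then $D_m\le12k$. If $J$ is a block of $\pi=m\vee\hat m$ other than these singletons, then $t$ is constant on $B_J$ and

$$n\int_{B_J}t\,d\mu=\tfrac12\left(T_J+T_{J+1}\right),$$

where $J+1$ is the translate of $J$. Let the knots of $b$ be the ends of those blocks $J$ of this kind for which $J$ or $J+1$ is bad. Put $m^*=m\vee b$.

A partition $p$ of $\{0,\dots,n\}$ gives two partitions of $\{1,\dots,n\}$. We get $p^-$ by deleting $0$, and $p^+$ by deleting $n$ and translating by one. The knots of $b^-$ and $b^+$ are within distance $2$ of $W$. The proof of (5.7) therefore applies to $\pi^-$ and $\pi^+$, with the same $q=D_\pi-D_{m^*}$. Hence (5.7) holds for $Z=\frac12[Z(\pi^-)+Z(\pi^+)]$.

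The proof of (5.6) applies with $\frac12(T_J+T_{J+1})$ in place of $T'_J$. By convexity, each term is at most $\frac12[d(|J|,T_J)+d(|J|,T_{J+1})]$, where neither $J$ nor $J+1$ is bad. This gives (5.3) with $Z$ in place of $Z(\pi)$.

To obtain (5.4), replace $\hat s_\pi$ by $(1+1/n)\hat s_\pi$; the value of $H$ between these two functions is at most $1$. By convexity again, a block that is not exceptional contributes at most the average of $(\sqrt{T_J}-\sqrt{|J|})^2$ and $(\sqrt{T_{J+1}}-\sqrt{|J|})^2$. An exceptional index $i$ contributes at most $1+T_i+T_{i+1}$. Each of $i$ and $i+1$ is then $0$, $n+1$, or a singleton of $\pi^-$ or $\pi^+$. All these terms, and those from $A_0$ and $A_{n+1}$, are bounded as in Lemma 5.1. We conclude as in case (O). □

### 5.3 Proof of Theorem 3.3

Let $t\in\mathcal S_m$ and $T_i=n\int_{A_i}t\,d\mu$. Choose $\beta$ with $c\beta^2>1$. By (2.4), the distribution $P_0=P(\cdot\mid R^c)$ has a density bounded by $8t$.

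*Marking the observations.* First mark the outliers, and let $M_0$ be their number. Call a block $J$ *heavy* if $A_J$ contains more than $64T_J$ marked observations. As long as some heavy block contains an index not yet visited, visit the smallest such index $i$ and mark all the observations in $A_i$.

When this stops, let $W$ be the set of visited indices, $M_i$ the number of marked observations in $A_i$, and $M=\sum_iM_i$. The set $W$ is then the union of the heavy blocks. A minimal subcover gives $T_W\le M/32$, and so

$$P_0(A_W)\le\frac M{4n}\le\frac14 .$$

At each stage, let $w$ be the set of indices visited so far. Given the marked observations, the others are independent with distribution $P_0(\cdot\mid A_w^c)$. This follows by induction, since the next index depends only on what has been marked. The number of unmarked observations divided by $1-P_0(A_w)$ is therefore a bounded martingale. Hence

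$$n-\mathbb E[M_0]=\mathbb E\left[\frac{n-M}{1-P_0(A_W)}\right]\le n-\mathbb E[M]+\frac13\mathbb E[M].$$

By (2.4), $\mathbb E[M]\le\frac32\mathbb E[M_0]\le6H(s,t)$.

Let $s'$ be the density of $P_0(\cdot\mid A_W^c)$ multiplied by $1-M/n$. Then $s'\le11t$ and

$$H(s,s')\le n\int|s-s'|\,d\mu\le M+2n\left[P(R)+P_0(A_W)\right].$$

It follows that $H(t,s')\le C[H(s,t)+M]$.

*The noise.* Let $Y_i$ be the number of unmarked observations in $A_i$, and put $\nu_i=n\int_{A_i}s'\,d\mu$. Given the marked observations, $(Y_i)$ is multinomial with means $(\nu_i)$. In this proof, put $Z(p)=\sum_{J\in p}d(Y_J,\nu_J)$. Agrawal (2020) proves that any multinomial vector $(Y_1,\dots,Y_r)$ with means $\nu_j$ satisfies

$$\mathbb E\exp\Big(\beta\sum_jd(Y_j,\nu_j)\Big)\le(1-\beta)^{-(r-1)},\qquad0\le\beta<1 .$$

Let the knots of $b_0$ be the ends of the maximal blocks of $W$. Each of these blocks contains a marked observation, so $D_{b_0}\le2M$. There are at most $(eN/D)^D$ partitions with $D$ knots. With $C_1=2-\log(1-\beta)$, the variable

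$$\xi=\max_p\left\{\beta Z(m\vee b_0\vee p)-D_p\log\frac N{D_p}-C_1(D_p+D_m+2M)\right\}$$

therefore satisfies $\mathbb E[\xi_+]\le\mathbb E[e^\xi]\le\sum_{D\ge0}e^{-D}\le2$.

*The comparison.* Let $m^*$ consist of the knots of $m$ and the ends of the heavy blocks of $\pi=m\vee\hat m$. Then $D_{m^*}\le D_m+2M$. Let $p$ consist of the $q$ other knots of $\pi$. Since $Y_i=\nu_i=0$ on $W$,

$$Z(\pi)\le Z(\pi\vee b_0)=Z(m\vee b_0\vee p)\le\frac1\beta\left[q\log\frac Nq+C_1(q+D_m+2M)+\xi_+\right].$$

The heavy blocks cancel in $L(\pi)-L(m^*)$. A block that is not heavy and has $T_J=0$ contains no observation. The other blocks satisfy $\nu_J+M_J\le75T_J$. The computation that led to (5.6), followed by Lemma 2.1, gives

$$L(\pi)-L(m^*)\le\sum_{J\in\pi\text{ not heavy},\ T_J>0}d(Y_J+M_J,T_J)\le\frac{Z(\pi)}\beta+C\left[H(t,s')+M\right].$$

Moreover,

$$H(t,\hat s_\pi)=\sum_{J\in\pi}\left(\sqrt{T_J}-\sqrt{Y_J+M_J}\right)^2\le3\left[H(t,s')+Z(\pi)+M\right].$$

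For $\kappa\ge cC_1$, Lemma 5.2 applies with $\gamma=1/\beta$ and $\Theta=C[H(s,t)+M+\Pi(D_m)+\xi_+]$. We conclude by (5.2). □

### 5.4 Proof of Theorem 3.4

Choose $\rho<1$ with $\rho^2>2c$, and put $\lambda=\log(n/D)\ge\log(1/\delta)$. Call an even index $i\in\{1,\dots,n\}$ *long* if $n\mu(A_i)\ge\rho\lambda$. Let $M$ be the number of long indices. If $\delta$ is small enough,

$$\mathbb E[M]=\left\lfloor\frac n2\right\rfloor\left(1-\frac{\rho\lambda}n\right)^{n+1}\ge\frac n4e^{-\rho\lambda}=\frac D4e^{(1-\rho)\lambda}\ge2D .$$

Suppose that $\tilde s\ge\rho$ on $A_i$ for $D$ long indices. For each of them, divide $\tilde s$ by $\lambda$ on $A_i$ in case (O), or on $B_{i-1}\cup B_i$ in case (M). These sets are disjoint, and each contains at most two observations. The new function needs at most $2D$ additional knots, which raise the penalty by at most $2\Pi(D)\le2cD\lambda$. By (2.1), they raise $L$ by at least

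$$D\left[(1-1/\lambda)\rho^2\lambda-2\log\lambda\right].$$

For small $\delta$ this exceeds $2cD\lambda$, which contradicts the definition of $\hat m$.

Hence, for at least $M-D$ long indices, $\tilde s<\rho$ on at least half of $A_i$. It follows that

$$h^2(s,\tilde s)\ge(M-D)\,(1-\sqrt\rho)^2\,\frac{\rho\lambda}{4n}.$$

We take expectations and decrease $\delta$ if necessary. □

### 5.5 Proof of Theorem 3.5

**Lemma 5.3.** *Let $p\preceq p'$. For a knot $\tau$ of $p'$, let $y_\tau$ be the absolute logarithm of the ratio of the sizes of the two adjacent blocks of $p'$. Then*

$$\Phi(p')\le\Phi(p)+15\sum_\tau(1+y_\tau),$$

*where the sum is over the knots of $p'$ that are not in $p$.*

*Proof.* Suppose that a block $J$ of $p$ receives $r\ge1$ new knots, and let $y$ be the sum of their $y_\tau$. Every part $J'$ of $J$ satisfies $\log(|J|/|J'|)\le\log(r+1)+y\le r+y$. The new terms of $\Phi$ add at most $5y$. By subadditivity, the term at each end of $J$ increases by at most $5(r+y)$. We sum over $J$. □

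A knot of $m$ that falls very close to a knot of $\hat m$ would create a small block in $\pi$. To avoid this, we move the breakpoints of $t$ away from the knots of $\hat m$. Choose $\beta$ with $2c\beta^2>1$.

*Moving the breakpoints.* Let $V_j\subset(x_j,x_{j+1})$ be the open interval with left end $x_j$ such that $n\int_{V_j}t\,d\mu=w_j$. We take it empty if $w_j=0$. Put

$$U_j=(x_{j-1},x_{j+1}]\cup V_{j+1},\qquad0\le j\le k,$$

with $x_{-1}=-\infty$, $x_{k+1}=+\infty$ and $V_{k+1}=\emptyset$. Let $u_j\le\bar u_j$ be the numbers of observations in $V_j$ and in $U_j$. Let $q_j$ be the number of knots $\tau$ of $\hat m$ with $X_{(\tau)}\in V_j$.

If $u_j=0$, put $x_j'=x_j$. Otherwise the ranks of the observations in $V_j$ span an interval of length $u_j-1$. The knots of $\hat m$ cut it into at most $q_j+1$ parts, and a longest part has length $g\ge(u_j-1)/(q_j+1)$. Let $\tau_j$ be an integer nearest to its midpoint, and put $x'_j=X_{(\tau_j)}$.

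Let $t'$ have the heights of $t$ and the breakpoints $x_j'$. Then $t'\ge t/e$ and

$$H(t,t')\le\sum_{j:\,w_j>0}w_j\left(e^{\delta_j/2}-1\right)^2\le k+1 .$$

We apply Lemma 5.1 to $t'$, with the partitions $m$, $\pi$, $b$ and $m^*$ defined there.

*The cost of the knots of $m$.* Attach each knot $\tau$ of $m$ to a breakpoint $x_j'\in(X_{(\tau-1)},X_{(\tau+1)})$ that is nearest to $X_{(\tau)}$. Each $j$ receives at most two knots. A block of $m$ adjacent to $\tau$ is a singleton or has its bin in $(x'_{j-1},x'_{j+1}]\subset U_j$. Its size is thus at most $1+\bar u_j$.

The blocks of $\pi$ adjacent to $\tau$ have size at least $(1+u_j)/(5(1+q_j))$. This is trivial if $u_j=0$. If $u_j\ge1$, then $\tau=\tau_j$ and no other knot of $\pi$ lies strictly inside the chosen part. The sizes are then at least $\max(1,\lfloor g/2\rfloor)\ge(g+2)/5$, which is enough.

Since $m\preceq m^*\preceq\pi$, both bounds hold in $m^*$ and in $\pi$. In either partition,

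$$1+y_\tau\le3+q_j+\log\frac{1+\bar u_j}{1+u_j}.$$

Put $\Lambda=\sum_{j=0}^k\left(3+\log\frac{1+\bar u_j}{1+u_j}\right)\ge3(k+1)$. As $\sum_jq_j\le D_{\hat m}$, Lemma 5.3 yields

$$\Phi(\pi)\le\Phi(\hat m)+30(\Lambda+D_{\hat m}),\qquad\Phi(m^*)\le\Phi(b)+30(\Lambda+D_{\hat m}). \tag{5.8}$$

*The comparison.* A knot of $b$ separates two blocks $J$ and $J'$ of $\pi$, one of which, say $J'$, is bad. By subadditivity,

$$\phi(\log|J|)+\phi(\log|J'|)\le\phi\left(\log\frac{|J|}{|J'|}\right)+10|J'| .$$

Hence $\sum_{S\in b}\Phi(\pi|_S)\le\Phi(\pi)+20|W|$. Subadditivity also gives $\Phi(b)\le\sum_{S\in b}2\phi(\log|S|)$. Therefore

$$\sum_{S\in b}\Psi(\pi|_S)\le\Phi(\pi)-\Phi(b)+20\,\Xi .$$

We combine this with (5.8), Proposition 4.2(iii) and $D_\pi\le D_{\hat m}+\Lambda$. This gives

$$\Phi(\hat m)-\Phi(m^*)\ge2\beta Z(\pi)-C_2\left(D_{\hat m}+\Lambda+\Xi\right),$$

where $C_2$ depends on $c$ only. Since $D_{m^*}\le\Lambda+2\Xi$, (5.1) and (5.3) imply

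$$H(\hat s_\pi,\tilde s)+\left(2c\beta-\beta^{-1}\right)Z(\pi)+(\kappa-cC_2)D_{\hat m}\le C(c,\kappa)(\Lambda+\Xi).$$

For $\kappa\ge cC_2$, it follows from (5.4) and (5.2) that $H(s,\tilde s)\le C(c,\kappa)[H(s,t)+\Lambda+\Xi]$.

*The mean of $\Lambda$.* A binomial variable $u$ with parameters $n+1$ and $p$ satisfies $\mathbb E[(1+u)^{-1}]\le\min\{1,(np)^{-1}\}$. By Jensen's inequality,

$$\mathbb E\left[\log\frac{1+\bar u_j}{1+u_j}\right]\le\log4+\log\frac{1+nP(U_j)}{1+nP(V_j)} .$$

To pass from $P$ to $t$, we use $|\log\frac{1+x}{1+y}|\le\log2+(\sqrt x-\sqrt y)^2$ for $x,y\ge0$. We have $n\int_{U_j}t\,d\mu\le2(n_j+n_{j+1})$ and $n\int_{V_j}t\,d\mu=w_j$. Each point belongs to at most three sets $U_j$ and at most one set $V_j$. Hence

$$\mathbb E[\Lambda]\le C\Delta_n(t)+4H(s,t),$$

which completes the proof. □

### 5.6 Proof of Corollary 3.6

We use adaptive dyadic splitting in the manner of Birman and Solomjak (1967). By affine invariance, we may assume that $l=1$ and that $g=\sqrt f$ vanishes outside $[0,1]$. Then $V\ge\sup g\ge1$, so that $k_*=(nV^2)^{1/(2\alpha+1)}\ge n^{1/3}$.

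For a dyadic interval $I\subset(0,1]$, let $I^*$ be the concentric interval three times as long. Call $I$ *active* if the oscillation of $g$ on $I^*$ exceeds $(n\mu(I))^{-1/2}$. The number of active intervals of length $2^{-i}$ is at most

$$\min\left\{2^i,\ 3\left(nV^22^{-i}\right)^{1/(2\alpha)}\right\}=\min\left\{2^i,\ 3k_*\left(k_*2^{-i}\right)^{1/(2\alpha)}\right\}.$$

There are thus at most $Ck_*$ active intervals in all. The parent of an active interval is active. The maximal inactive intervals $I_1,\dots,I_k$ therefore form a partition of $(0,1]$, with $k\le Ck_*$.

The lengths of two neighbours differ by a factor of at most $2$. Otherwise the parent $I$ of the shorter one would satisfy $I^*\subset I_j^*$, where $I_j$ is the longer one, and $I_j$ would be active.

Let $\bar g$ equal, on each $I_j$, the value of $g$ at the midpoint of $I_j$. Then $\|g-\bar g\|_2^2\le k/n$. We may assume $k\le n/4$, since otherwise the result is trivial. Then $\|\bar g\|_2\ge1/2$, and the step density $t=\bar g^2/\|\bar g\|_2^2$ satisfies $H(f,t)\le4k$.

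It remains to bound $\Delta_n(t)$. For $1\le j<k$, let $\ell$ be the larger of the lengths of $I_j$ and $I_{j+1}$, and put $y=n\ell\max(t_j,t_{j+1})$. Then $n_j+n_{j+1}\le2y$. Since the longer interval is inactive, $n\ell(\sqrt{t_j}-\sqrt{t_{j+1}})^2\le4$.

If $y\le64$, the $j$-th term of $\Delta_n(t)$ is bounded by a constant. If $y>64$, then

$$\sqrt{\frac{\min(t_j,t_{j+1})}{\max(t_j,t_{j+1})}}\ge1-\frac2{\sqrt y}\ge\frac34 .$$

This gives $\min(n_j,n_{j+1})\ge y/4$ and $\delta_j\le16/(3\sqrt y)\le1$. Hence $w_j\ge y/32$, and the term is again bounded by a constant.

The terms $j=0$ and $j=k$ are each at most $1+\log(1+n)\le Ck_*$. So $\Delta_n(t)\le Ck_*$, and Theorem 3.5 gives the result. □
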